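# A Short Proof of the Sharp Bounds on the Persuasion Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun and Lee (2023) found the identified set of the persuasion rate when treatment response is monotone and a binary instrument is available. We give a shorter proof of their theorem under the same assumptions. We enclose each agent's potential outcomes between two explicit pairs, both of which reproduce the data. The bounds are the persuasion rates of these pairs, so one chain of inequalities yields both validity and sharpness. We also treat the less informative data scenarios and the persuasion rate of compliers.

## 1. Introduction

Preachers, advertisers and campaign managers share a difficulty in judging their own success: many of those who listen would have acted anyway. DellaVigna and Kaplan (2007) proposed a measure of persuasion meant to discount such listeners, and it is now a standard summary in empirical work (see DellaVigna and Gentzkow, 2010). Jun and Lee (2023, JL hereafter) defined the corresponding causal parameter. Their main result, Theorem 2, gives its sharp bounds when the outcome, the treatment and a binary instrument are observed together. We follow the numbering of their version of November 30, 2022.

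JL first identify outcome probabilities within compliance groups. They then derive a sharp interval for each potential outcome mean and optimize a ratio over the two intervals. We show that these steps can be bypassed. Any admissible population can be edited, agent by agent, into a least and a most persuadable population with the same data. The theorem follows by comparing the three.

The ingredients have precedents. Bounding monotone parameters by pointwise envelopes of the response is due to Manski (1997). Heckman and Vytlacil (2001) prove tightness in a selection model by altering outcomes that selection never reveals. The underlying bounds on means go back to Manski and Pepper (2000), and Machado, Shaikh, and Vytlacil (2019) study the average treatment effect under the same two kinds of monotonicity. JL themselves describe the two extreme populations when they interpret their bounds. Our contribution is to write those populations as random variables and let them carry the whole proof.

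The closest recent work is Jun and Lee (2026), which gives regression discontinuity counterparts of these results. Its statements contain qualifications that JL's Theorems 5 and 6 also require, and we claim no novelty for them. We have not examined its supplementary proofs. Our comparison is with JL's argument, the only earlier proof of the instrumental variable theorem known to us.

Section 2 defines the parameter. Section 3 states the main theorem and its versions for coarser data, and Section 4 turns to compliers. Section 5 compares the proofs, and Section 6 concludes. The appendix contains all proofs, none of which relies on a result from the papers cited.

## 2. Background

Let $T$ be a binary indicator of exposure to a message, and let $Y(t)$ be the binary action that an agent would take under exposure status $t$. The realized action is $Y=Y(T)$. The persuasion rate is
$$
\theta:=\mathbb P\{Y(1)=1\mid Y(0)=0\}.
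$$

For any pair $X=(X_0,X_1)$ of binary variables with $X_0\le X_1$ and $\mathbb EX_0<1$, the event $\{X_1=0\}$ is contained in $\{X_0=0\}$. Hence
$$
r(X):=\mathbb P(X_1=1\mid X_0=0)=1-\frac{1-\mathbb EX_1}{1-\mathbb EX_0}. \tag{1}
$$
This is the "relative difference" of Sheps (1958), and it is JL's rescaled average treatment effect. The form (1) shows that *widening a pair*, by lowering $X_0$ or raising $X_1$, *cannot reduce $r$*.

## 3. Identification of the Persuasion Rate

### 3.1. The Key Assumptions

Let $Z$ be a binary instrument that takes each value with positive probability. We maintain JL's two assumptions.

**Assumption A (Monotone Response).** $Y(0)\le Y(1)$ almost surely.

**Assumption B (Threshold Selection and Exogeneity).** $T=\mathbb 1\{V\le e_Z\}$, where $V$ is uniform on $(0,1]$ and $0\le e_0<e_1\le1$. For each $t\in\{0,1\}$, the vector $(Y(t),V)$ is independent of $Z$.

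A *model* consists of thresholds $e_0,e_1$ and a distribution of $(Y(0),Y(1),V,Z)$ that satisfy both assumptions. As in JL, the data are generated by some model. The *identified set* of a parameter is the set of its values over all models that reproduce what is known.

Write $\mathbb P_z$ for probability conditional on $Z=z$, so that $e_z=\mathbb P_z(T=1)$. Put
$$
y_z:=\mathbb P_z(Y=1),\qquad \alpha:=\mathbb P_1(Y=0,T=1),\qquad \beta:=\mathbb P_0(Y=1,T=0).
$$
Like JL, we assume throughout that $y_0<1$.

### 3.2. Identification with Jointly Observed Data

**Theorem 1 (JL's Theorem 2).** *Under Assumptions A and B, if the distribution of $(Y,T,Z)$ is known, then the identified set of $\theta$ is $[\theta_L,\theta_U]$, where*
$$
\theta_L:=1-\frac{1-y_1}{1-y_0},\qquad \theta_U:=1-\frac{\alpha}{1-\beta}.
$$

These are JL's endpoints, because $1-\alpha=\mathbb P_1(Y=1,T=1)+1-e_1$.

The idea is that an always-taker never reveals $Y(0)$ and a never-taker never reveals $Y(1)$, so these two entries can be overwritten without affecting the data. Copying the revealed outcome into the hidden entry gives a *narrow* pair $N$. Giving the hidden entry its extreme value gives a *wide* pair $W$.

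**Table 1. The narrow and wide pairs**

| Group | $N=(N_0,N_1)$ | $W=(W_0,W_1)$ |
|---|---|---|
| Always-takers: $V\le e_0$ | $(Y(1),\,Y(1))$ | $(0,\,Y(1))$ |
| Compliers: $e_0<V\le e_1$ | $(Y(0),\,Y(1))$ | $(Y(0),\,Y(1))$ |
| Never-takers: $V>e_1$ | $(Y(0),\,Y(0))$ | $(Y(0),\,1)$ |

The true pair is wider than $N$ and narrower than $W$, and the two bounds are $r(N)$ and $r(W)$. If everyone complies, the three pairs coincide and $\theta=\theta_L$, as in JL's Theorem 1.

### 3.3. Identification with Known Exposure Rates

Write $x^+:=\max\{x,0\}$.

**Theorem 2 (JL's Theorem 4).** *Under Assumptions A and B, if only $e_0$, $e_1$ and the distribution of $(Y,Z)$ are known, then the identified set of $\theta$ is $[\theta_L,\theta_{U_e}]$, where*
$$
\theta_{U_e}:=1-\frac{(e_1-y_1)^+}{1-(y_0-e_0)^+}.
$$

The endpoint $\theta_U$ is largest when action and exposure overlap as much as possible under each value of $Z$. This is the Fréchet–Hoeffding coupling. The proof exhibits one model that achieves it under both values at once.

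### 3.4. Identification without Exposure Data

**Theorem 3 (JL's Theorem 5).** *Under Assumptions A and B, if only the distribution of $(Y,Z)$ is known, then the identified set of $\theta$ is $[\theta_L,1]$ when $y_1>0$, and $[0,1)$ when $y_1=0$.*

JL report the closed interval in both cases. The excluded endpoint at $y_1=0$ appears in Theorem 2(iii) of Jun and Lee (2026).

## 4. The Local Persuasion Rate

Let $C:=\{e_0<V\le e_1\}$ be the event of being a complier, and put $c:=e_1-e_0$ and $d:=y_1-y_0$. Define
$$
\theta_{\rm local}:=\mathbb P\{Y(1)=1\mid Y(0)=0,\ C\}.
$$
Here we consider only models in which the conditioning event has positive probability.

**Theorem 4.** *Under Assumptions A and B, $\theta_{\rm local}=0$ if $d=0$. Otherwise $d>0$, and the following hold.*

*(i) With the data of Theorem 1,*
$$
\theta_{\rm local}=\frac{d}{\mathbb P_0(Y=0,T=0)-\mathbb P_1(Y=0,T=0)}.
$$

*(ii) With the data of Theorem 2, the identified set of $\theta_{\rm local}$ is*
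$$
\left[\frac{d}{\min\{c,\,1-y_0\}},\ \frac{d}{\max\{d,\,c-y_0\}}\right].
$$

*(iii) With the data of Theorem 3, it is $[\theta_L,1]$.*

This is JL's Theorem 6 with two corrections. The case $d=0$ is separated out, and the upper endpoint in (ii), which JL give as one, is smaller than one when $c>y_1$. For example, $c=1$ forces $\theta_{\rm local}=\theta_L$. The corrected formulas agree with Theorem 3 of Jun and Lee (2026).

## 5. Discussion

JL's proof of the main theorem and ours both use the identity (1) and the intermediate value theorem. Between these two steps, JL's proof does the following:

1. It identifies outcome probabilities within compliance groups and recombines them (Lemmas I2–I4).
2. It derives sharp intervals for $\mathbb EY(0)$ and $\mathbb EY(1)$, using the sharpness of the Fréchet–Hoeffding inequalities (Lemmas I1 and I5).
3. It argues that the two means can be chosen jointly.
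4. It optimizes the ratio after checking that an order constraint is redundant.

Table 1 replaces all four steps. No probability within a compliance group is computed, and no marginal identified set is needed. Joint attainability is automatic, because $N$ and $W$ are themselves admissible potential outcomes. Nothing remains to be optimized, because the pairs are ordered agent by agent.

For Theorem 2, JL apply the Fréchet–Hoeffding inequalities separately under each value of the instrument. Sharpness also requires the two extremal couplings to come from a single model. Appendix A.2 makes this step explicit.

## 6. Conclusions

JL's bounds are the persuasion rates of two observationally equivalent populations that enclose the true one. The proof of Theorem 1 uses only that $r$ is a continuous function of the two means that does not fall under widening. It therefore applies to any other such parameter, including the average treatment effect. We have not addressed JL's extensions to nonmonotone response, continuous instruments or multinomial outcomes.

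## Appendix A. Proofs

### A.1. Proof of Theorem 1

Take any model that generates the data, and define $N$ and $W$ by Table 1. In each row, Assumption A gives
$$
W_0\le Y(0)\le N_0\le N_1\le Y(1)\le W_1. \tag{2}
$$
For $s\in[0,1]$, let $X^s$ equal $W$ if $V\le s$ and $N$ if $V>s$. Thus $X^0=N$ and $X^1=W$. Using $X^s$ as the potential outcomes gives a model with the same $(Y,T,Z)$:

- Assumption A holds by (2).
- Assumption B holds. The points $e_0,e_1,s$ cut the range of $V$ into intervals, on each of which $X^s_t$ is one of $Y(0),Y(1),0,1$. So any event determined by $(X^s_t,V)$ is a finite disjoint union of events, each determined by $(Y(0),V)$ or by $(Y(1),V)$ and hence independent of $Z$.
- The data are unchanged, because only the always-takers' $Y(0)$ and the never-takers' $Y(1)$ were altered.

In particular, the mean of each $N_t$ and $W_t$ can be computed conditionally on either value of $Z$. Table 1 shows that
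$$
\begin{aligned}
N_0&=Y, & W_0&=Y(1-T) &&\text{on }\{Z=0\},\\
N_1&=Y, & 1-W_1&=(1-Y)T &&\text{on }\{Z=1\}.
\end{aligned}
$$
Therefore $\mathbb EN=(y_0,y_1)$ and $\mathbb EW=(\beta,1-\alpha)$. By (2), the means of $Y(0)$ and $X^s_0$ are at most $y_0<1$, so (1) applies to every pair considered. Now (1) and (2) give
$$
\theta_L=r(N)\le\theta\le r(W)=\theta_U.
$$
Since $V$ is uniform, $\mathbb EX^s$ is continuous in $s$. Hence $r(X^s)$ takes every value in $[\theta_L,\theta_U]$. ∎

### A.2. Proof of Theorem 2

All models that reproduce the known quantities have the same $\theta_L$. Because $\mathbb P(E\setminus F)\ge\{\mathbb P(E)-\mathbb P(F)\}^+$ for any events $E$ and $F$, they also satisfy
$$
\alpha\ge(e_1-y_1)^+,\qquad \beta\ge(y_0-e_0)^+. \tag{3}
$$
Thus $\theta_U\le\theta_{U_e}$. By Theorem 1, it suffices to find one such model with equality in both parts of (3).

The variable $N_1-N_0$ is binary, vanishes outside $C$, and has mean $d=y_1-y_0$. Hence
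$$
0\le d\le e_1-e_0. \tag{4}
$$
Obtain a uniform variable $U$ from $V$ by swapping the adjacent intervals $(0,e_0]$ and $(e_0,e_0+d]$. That is, let $U=V+d$ on the first, $U=V-e_0$ on the second, and $U=V$ elsewhere. Keep $V$, $Z$ and $T$, and take as new potential outcomes
$$
Y(0)=\mathbb 1\{d<U\le y_1\},\qquad Y(1)=\mathbb 1\{U\le y_1\}.
$$
These are ordered functions of $V$, so they define a model. They differ only when $U\le d$. By (4) such agents are compliers, for whom $T=Z$. Thus $Y=Y(Z)$ for everyone, and action and exposure correspond to the following ranges of $U$:

| | $Y=1$ | $T=1$ |
|---|---|---|
| $Z=0$ | $(d,\ d+y_0]$ | $(d,\ d+e_0]$ |
| $Z=1$ | $(0,\ y_1]$ | $(0,\ e_1]$ |

The intervals have the required lengths. In each row they are nested, which gives equality in (3). ∎

### A.3. Proof of Theorem 3

Theorem 1 gives $\theta_L\le\theta\le1$ in every model that generates the data. Choose $e_0=0$ and any positive $e_1\in[y_1,1]$. Then (4) holds, so the construction in A.2 gives a model with these thresholds and the required distribution of $(Y,Z)$. By Theorem 2, every value in $[\theta_L,\,1-e_1+y_1]$ is attained.

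If $y_1>0$, take $e_1=y_1$. If $y_1=0$, then $y_0=\theta_L=0$, and letting $e_1\downarrow0$ covers $[0,1)$. In that case the value one is impossible, because every model has $\theta\le\theta_{U_e}=1-e_1<1$. ∎

### A.4. Proof of Theorem 4

Let $m:=\mathbb P\{Y(0)=0,\ C\}$. The variable $N_1-N_0$ is the indicator of $\{Y(0)=0,\,Y(1)=1\}\cap C$, so $d\ge0$ and $\theta_{\rm local}=d/m$. This settles the case $d=0$. Assume now that $d>0$.

(i) We have $m=\mathbb P\{Y(0)=0,V>e_0\}-\mathbb P\{Y(0)=0,V>e_1\}$. By Assumption B, this is the stated denominator.

(ii) We have $m\ge d$. Also, $m$ is the probability of the intersection of $\{N_0=0\}$ and $C$, which have probabilities $1-y_0$ and $c$. Hence
$$
\max\{d,\,c-y_0\}\le m\le\min\{c,\,1-y_0\}. \tag{5}
$$
Conversely, let $m$ satisfy (5), and put $D:=(e_0,e_0+d]$. Choose a Borel set $S\subset(0,1]\setminus D$ with measure $c-m$ inside $(e_0,e_1]$ and measure $y_0-c+m$ outside it. This is possible because (5) places these two numbers in $[0,c-d]$ and $[0,1-c]$, respectively.

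Set $Y(0)=\mathbb 1\{V\in S\}$ and $Y(1)=\mathbb 1\{V\in S\cup D\}$. As in A.2, this defines a model with $Y=Y(Z)$. It reproduces $y_0$ and $y_1$, and it has $\mathbb P\{Y(0)=0,\ C\}=m$.

(iii) By (5), $d\le m\le1-y_0$. Any such $m$ satisfies (5) with $e_0=0$ and $e_1=m$, so the construction in (ii) attains it. Therefore $d/m$ ranges over $[\theta_L,1]$. ∎

## References

DellaVigna, S., and M. Gentzkow (2010): "Persuasion: Empirical Evidence," *Annual Review of Economics*, 2, 643–669.

DellaVigna, S., and E. Kaplan (2007): "The Fox News Effect: Media Bias and Voting," *Quarterly Journal of Economics*, 122, 1187–1234.

Heckman, J. J., and E. J. Vytlacil (2001): "Instrumental Variables, Selection Models, and Tight Bounds on the Average Treatment Effect," in *Econometric Evaluation of Labour Market Policies*, ed. by M. Lechner and F. Pfeiffer. Physica. Also NBER Technical Working Paper 259.

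Jun, S. J., and S. Lee (2023): "Identifying the Effect of Persuasion," *Journal of Political Economy*, 131, 2032–2058. arXiv:1812.02276.

Jun, S. J., and S. Lee (2026): "Persuasion Effects in Regression Discontinuity Designs," arXiv:2509.26517, version of December 3, 2026.

Machado, C., A. M. Shaikh, and E. J. Vytlacil (2019): "Instrumental Variables and the Sign of the Average Treatment Effect," *Journal of Econometrics*, 212, 522–555.

Manski, C. F. (1997): "Monotone Treatment Response," *Econometrica*, 65, 1311–1334.

Manski, C. F., and J. V. Pepper (2000): "Monotone Instrumental Variables: With an Application to the Returns to Schooling," *Econometrica*, 68, 997–1010.

Sheps, M. C. (1958): "Shall We Count the Living or the Dead?" *New England Journal of Medicine*, 259, 1210–1214.
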